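\documentclass[12pt]{article}
\usepackage{geometry,amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\newtheorem{rmk}{Remark}
\newtheorem{emp}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}

\title{Timed entry, social welfare, and revenue in an infinite-server queue with linear crowding costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A park can regulate entry by capping the number of visitors inside or by admitting groups at fixed times. We compare these devices with all other admission policies in the infinite-server model of Su and Li with a linear cost, where a customer who finds $N$ others on entering gains $R-CN$. The sojourn time may be lognormal, inverse Gaussian, or gamma or Weibull with shape above $2$, or may belong to a wider analytic class. In the observable setting, let $R/C$ tend to infinity and let demand grow faster still. We prove that admitting equal batches at a fixed period is then asymptotically optimal, even among policies that know all future arrivals and the departure time of everybody inside. The period is unique and depends only on the sojourn distribution, and the gain over the best threshold is an explicit factor between $1$ and $2$. In the unobservable setting with entry times booked in advance, the batches are exactly optimal whenever the ideal batch size is an integer. The proof also shows that, for every $\alpha>2$, the pair potential $e^{-|t|^\alpha}$ on the line has periodic cluster ground states at all integer multiples of a certain density.
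\end{abstract}

\section{Introduction}

An infinite-server queue is a natural model for a park, a resort, or a museum. Nobody waits for a server, but each visitor makes the place less attractive to those who come later. Visits usually have a typical length and are seldom very short, so the exponential distribution describes them poorly.

The economic analysis of admission began with Naor \cite{Naor}, who found the individual, social, and revenue-maximizing thresholds of the $M/M/1$ queue. Edelson and Hildebrand \cite{Edelson} treated the unobservable queue, and Hassin \cite{Hassin} compared the two information levels. Thresholds are optimal in many Markovian models; see Stidham \cite{Stidham} and Hassin and Haviv \cite{HH}. When the state cannot be seen, the usual advice is to space admissions evenly. Hajek \cite{Hajek} proved this for an exponential server, and Hassin and Ravner \cite{HR} recently measured the gain from closing the gate for a while after each admission. Su and Li \cite{SuLi} carried Naor's analysis to the $M/G/\infty$ queue, with a cost determined by the crowd found on entry. They obtained the best thresholds and joining probabilities, which depend on the sojourn distribution only through its mean.

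However, the best threshold need not be the best policy. With general sojourn times the state includes the age of every customer, and the dynamic program has unbounded dimension. The same obstacle arises in pricing loss systems, where the analysis centers on static and occupancy-based prices \cite{BMZ,ES}. The question behind the park model, namely how the park should be run, is therefore not answered by optimizing a threshold.

We answer it for linear costs, in a large park with heavy demand, for the sojourn distributions of Assumption \ref{A} below. These include all lognormal and inverse Gaussian laws and all gamma and Weibull laws with shape above $2$. The asymptotically optimal policy is \emph{timed entry}: admit a batch, close the gate for a fixed time, and repeat. It ignores the occupancy, yet no information about departures or future arrivals improves it to first order (Theorem \ref{obs}). Every policy that does equally well must form the same batches, in the sense of pair correlations (Theorem \ref{rigid}). Among schedules booked in advance, timed entry is optimal at every size up to the rounding of the batch (Theorem \ref{unobs}).

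The main step is to find the ground state of a gas on the line whose pair potential is the survival function of the sojourn time. Likos, Mladek, Gottwald, and Kahl \cite{Likos} predicted that soft potentials such as $e^{-|t|^\alpha}$, $\alpha>2$, form crystals of clusters; see Prestipino \cite{Prestipino} for a numerical study on the line. S\"ut\H{o} \cite{Suto} proved that a partly negative Fourier transform forces nonuniform ground states at high density, but also that these need not be lattices. He obtained cluster lattices for certain potentials of finite range \cite{Suto2}. The closest earlier result is due to Edwin \cite{Edwin}, who proved clustering for $(1+t^\alpha)^{-1}$ with even integers $\alpha>2$ by detailed estimates, partly in interval arithmetic. Theorem \ref{energy} covers an infinite-dimensional class of potentials and, as far as we know for the first time, the whole family $e^{-|t|^\alpha}$, $\alpha>2$.

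Like Edwin, we use the linear programming method of Ventevogel and Nijboer \cite{VN} and Cohn and Kumar \cite{CK}. From \cite{CK} we also take Hermite interpolation and the expansion in positive definite products. Their argument needs complete monotonicity in the squared distance, which fails here. We replace it by a zero count: in the squared distance, our potentials meet a suitable polynomial at most once more than a completely monotone function can. Counting zeros in a slit plane is an idea known from Petrov's work on elliptic integrals \cite{Petrov}.

Section 2 describes the model and states the energy inequality. Sections 3 and 4 treat the observable and unobservable models, and Section 5 gives numerical values. The proofs are in Section 6, and Section 7 lists open problems.

\section{Formulation and Preliminaries}

Potential customers arrive at the epochs $\tau_1<\tau_2<\cdots$ of a Poisson process with rate $\Lambda$, and the system starts empty. Their sojourn times $\xi_1,\xi_2,\dots$ are independent of each other and of the arrivals, with distribution function $B$, density $g$, and finite mean $1/\mu$. A customer who enters and finds $N$ others gains $R-CN$, where $R,C>0$. This is the case $C_1=C$, $C_2=0$ of \cite{SuLi}. We write
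$$\nu=R/C,\qquad \rho=\Lambda/\mu,\qquad K(t)=1-B(|t|).$$

Let $\Omega=\mathbb{C}\setminus(-\infty,0]$. By a \emph{Pick function} we mean a function that is analytic on $\Omega$, real on $(0,\infty)$, and has nonnegative imaginary part in the upper half-plane.

\begin{asm}\label{A}
One of the following holds.
\begin{description}
\item[(A1)] The density $g$ is positive and differentiable on $(0,\infty)$, $B(t)=o(t^2)$ as $t\downarrow0$, and $\eta(x)=-\sqrt{x}\,g'(\sqrt{x})/g(\sqrt{x})$ extends to a Pick function.
\item[(A2)] (Weibull) $K(t)=\exp(-c|t|^\alpha)$ with $c>0$ and $\alpha>2$.
\item[(A3)] (Log-logistic) $K(t)=(1+c|t|^\alpha)^{-1}$ with $c>0$ and $2<\alpha\le4$.
\end{description}
\end{asm}

Since $\sqrt x$, $-1/\sqrt x$, and $\log x$ are Pick functions, (A1) holds in the following cases.
\begin{itemize}
\item[1.] Gamma, $g\propto t^{k-1}e^{-at}$ with $k>2$. Here $\eta=1-k+a\sqrt x$. This includes every Erlang law with at least three phases.
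\item[2.] Lognormal with any parameters $(a,\sigma^2)$. Here $\eta=1+(\frac12\log x-a)/\sigma^2$.
\item[3.] Inverse Gaussian, $g\propto t^{-3/2}e^{-at-b/t}$. Here $\eta=\frac32+a\sqrt x-b/\sqrt x$.
\end{itemize}
In Bondesson's terminology \cite{Bondesson}, the Pick condition says that $\xi_1^2$ has a hyperbolically completely monotone density. We do not use that theory.

Under Assumption \ref{A}, $B(t)=o(t^2)$ and $g$ is positive, real analytic, bounded, and unimodal on $(0,\infty)$. In case (A1), $g'$ changes sign at most once because $\eta$ is nondecreasing, and $g$ is not monotone because it is integrable and $B(t)=o(t^2)$. In particular, $tg(t)\to0$ as $t\to\infty$.

Two customers who enter at prescribed times $s<t$ meet at the later entry with probability $K(t-s)$. The total crowding cost is thus a pair energy. For batches with period $T$, the normalized energy is
$$e(T)=T\sum_{j\in\Z}K(jT),$$
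while for a uniform flow it is $\int_{\mathbb R} K=2/\mu$. Put $\kappa=\inf_{T>0}e(T)$. The next theorem says that no pattern of entries, periodic or not, does better than the best batches.

\begin{thm}\label{energy}
Under Assumption \ref{A}, $e$ has a unique minimizer $T^*\in(0,\infty)$, and $1/\mu<\kappa<2/\mu$. Moreover, there are numbers $\varepsilon_L$, depending only on $B$ and $L$ and tending to $0$ as $L\to\infty$, such that every finite positive measure $\sigma$ on $[0,L]$ satisfies
$$\iint K(s-t)\,\sigma(ds)\,\sigma(dt)\ \ge\ (1-\varepsilon_L)\,\frac{\kappa\,\sigma([0,L])^2}{L}.$$
\end{thm}

\section{The Observable Model}

\subsection{Social Optimality}

We give the administrator more information than a real one could have. Let $\mathcal F_i$ be generated by the entire arrival process, an independent source of randomness, and $\xi_1,\dots,\xi_i$. A \emph{policy} $\pi$ is a sequence of decisions $a_i\in\{0,1\}$ such that $a_i$ is $\mathcal F_{i-1}$-measurable. Only the sojourn times of the current and later customers are hidden. Customer $i$ finds
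$$N_i=\sum_{j<i}a_j\mathbf 1_{\{\tau_j+\xi_j>\tau_i\}}$$
others. For integer horizons $L$, the social welfare per time unit is
$$W_L(\pi)=\frac1L\,\E\sum_{\tau_i\le L}a_i(R-CN_i),\qquad W(\pi)=\limsup_{L\to\infty}W_L(\pi).$$

\emph{Timed entry} with period $T$ and size $m$ admits the first $m$ arrivals of each interval $[kT,(k+1)T)$ and rejects the rest. Let $\pi^*$ be timed entry with period $T^*$ and size $\lceil\nu T^*/\kappa\rceil$. As in \cite{SuLi}, $S^r(n)$ is the welfare when customers enter if and only if fewer than $n$ are present, and $n_s$ is the best such threshold.

\begin{thm}\label{obs}
Under Assumption \ref{A}, there is a constant $D$, depending only on $B$, such that the following statements hold for $\nu\ge D$ and $\Lambda>0$.
\begin{description}
\item[(a)] Every policy satisfies $W(\pi)\le\frac{R^2}{2C\kappa}\bigl(1+D\nu^{-1/3}\bigr)$.
\item[(b)] Timed entry satisfies $W(\pi^*)\ge\frac{R^2}{2C\kappa}\bigl(1-D\nu^{-2}-D\nu/\Lambda\bigr)$.
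\item[(c)] If $\nu\to\infty$ and $\Lambda/\nu\to\infty$ with $B$ fixed, then
$$\frac{W(\pi^*)}{\sup_\pi W(\pi)}\to1,\qquad \frac{W(\pi^*)}{S^r(n_s)}\to\frac{2}{\mu\kappa}\in(1,2).$$
\end{description}
\end{thm}

\begin{rmk}
Under a threshold and heavy demand, every entrant finds the park nearly full. Under timed entry she finds, on average, half of her own batch and the remainder of earlier ones. A longer period shrinks that remainder but needs larger batches, and $T^*$ balances the two effects. Heavy demand is needed only to fill each batch quickly.
\end{rmk}

The batches are also necessary.

\begin{thm}\label{rigid}
Fix $B$ satisfying Assumption \ref{A}. Consider any sequence of systems, policies, and horizons with $\nu\to\infty$, $L\to\infty$, and $2C\kappa W_L(\pi)/R^2\to1$. Then, for every continuous function $\psi$ with compact support,
$$\frac1{\nu^2L}\,\E\sum_{\tau_i,\tau_j\le L}a_ia_j\,\psi(\tau_i-\tau_j)\ \longrightarrow\ \frac{T^*}{\kappa^2}\sum_{k\in\Z}\psi(kT^*).$$
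\end{thm}

\begin{rmk}
The proof shows that the admission rate is asymptotic to $\nu/\kappa$. Seen from a typical entrant, the other entries therefore form groups of mean size about $\nu T^*/\kappa$ at the multiples of $T^*$.
\end{rmk}

\subsection{The System's Revenue}

Now let the administrator choose a policy, what to disclose, and the fees, with rebates allowed. An entrant knows at least her arrival time and that she is admitted, and she pays at most her conditional expected gain. Let $S^r_m(n_m)$ and $S(\widetilde q)$ be the optimal revenues of \cite{SuLi} under a single fee, with the occupancy posted and hidden, respectively.

\begin{cor}
Under Assumption \ref{A}, as $\nu\to\infty$ and $\Lambda/\nu\to\infty$, timed entry with suitable fees is asymptotically optimal for revenue. The ratio of its revenue to each of $S^r_m(n_m)$ and $S(\widetilde q)$ tends to $2/(\mu\kappa)$.
\end{cor}

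\begin{proof}
Revenue under $\pi$ is at most $W(\pi)$, with equality if $N_i$ is posted and the fee is $R-CN_i$. Now apply Theorem \ref{obs} and (\ref{bench}) below.
\end{proof}

\section{The Unobservable Model}

Suppose that nobody observes the occupancy and that tickets are booked in advance. A \emph{schedule} is a deterministic sequence of entry times $0\le t_1\le t_2\le\cdots\to\infty$. Customers with the same time enter one after another, and we assume that every ticket finds a customer. The welfare $W$ is defined as before. If $A(L)$ is the number of entries in $[0,L]$, the \emph{rate} is $\lim A(L)/L$, when it exists, and the \emph{mean crowd} is $\liminf A(L)^{-1}\sum_{t_i\le L}\E N_i$. No large-system limit is needed here.

\begin{thm}\label{unobs}
Under Assumption \ref{A}, the following statements hold.
\begin{description}
\item[(a)] Every schedule with rate $\lambda>0$ has mean crowd at least $(\kappa\lambda-1)/2$. If $m=\lambda T^*$ is an integer, batches of size $m$ at the multiples of $T^*$ attain this bound.
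\item[(b)] Every schedule satisfies $W\le C(\nu+\frac12)^2/(2\kappa)$. Let $m$ be an integer nearest to $m^*=(\nu+\frac12)T^*/\kappa$. Batches of size $m$ at the multiples of $T^*$ come within $C\kappa/(8T^{*2})$ of this bound, and attain it if $m^*$ is an integer.
\end{description}
\end{thm}

\begin{proof}
By Theorem \ref{energy},
$$2\sum_{t_i\le L}\E N_i=\sum_{t_i,t_j\le L}K(t_i-t_j)-A(L)\ge(1-\varepsilon_L)\frac{\kappa A(L)^2}{L}-A(L).$$
This gives the bound in (a), and maximizing over $A(L)$ gives the bound in (b). The batches have mean crowd $\frac{m-1}2+m\sum_{j\ge1}K(jT^*)=\frac12(\kappa m/T^*-1)$. Their welfare is therefore $C(\nu+\frac12)^2/(2\kappa)-C\kappa(m-m^*)^2/(2T^{*2})$.
\end{proof}

\begin{rmk}
$\mathbf{(a)}$ If the order within a batch is drawn at random after the sale, the single fee $R-\frac C2(\kappa m/T^*-1)$ is acceptable to every customer and collects the whole welfare.

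$\mathbf{(b)}$ Applied to $[-L/2,L/2]$, the same argument shows that placing $m$ particles at each point of $T^*\Z$ minimizes the $K$-energy per particle among all configurations of density $m/T^*$, for every integer $m\ge1$. Case (A2) gives the cluster crystal predicted in \cite{Likos}, on the line and at these densities, for all $\alpha>2$. Edwin \cite{Edwin} expected his theorem to hold for all real $\alpha>2$, and case (A3) confirms this for $2<\alpha\le4$.
\end{rmk}

\section{Numerical Comparisons}

Finding $T^*$ is a minimization in one variable, and the condition $e'(T)=0$ reads
$$2\sum_{j\ge1}\bigl[jTg(jT)-K(jT)\bigr]=1.$$
The table gives approximate values, none of which is used in a proof.

\begin{center}
\begin{tabular}{lccc}
\hline
Sojourn time & Coeff.\ of variation & Period $\mu T^*$ & Gain $2/(\mu\kappa)$\\
\hline
Erlang, 3 phases & 0.58 & 0.99 & 1.01\\
Erlang, 5 phases & 0.45 & 1.37 & 1.06\\
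Erlang, 10 phases & 0.32 & 1.44 & 1.17\\
Lognormal, $\sigma=0.5$ & 0.53 & 1.18 & 1.05\\
Lognormal, $\sigma=0.25$ & 0.25 & 1.38 & 1.25\\
Weibull, $\alpha=3$ & 0.36 & 1.54 & 1.13\\
Weibull, $\alpha=4$ & 0.28 & 1.47 & 1.25\\
\hline
\end{tabular}
\end{center}

Within each family shown, the gain grows as visits become more regular. For $K(t)=e^{-|t|^\alpha}$ and $\alpha\to\infty$, we have $\mu\to1$ and $e(T)\to T$ for each $T>1$, so the gain tends to $2$.

\begin{emp}
Let visits be lognormal with mean four hours and $\sigma=0.25$, and let $R=20$ and $C=0.01$. To leading order under heavy demand, the best threshold is $1000$ and yields a welfare of $2500$ per hour. Timed entry admits about $1730$ visitors every $5.5$ hours and yields about $3130$ per hour. In both cases an entrant finds about $1000$ others on average, but the occupancy just after a batch is about $1870$.
\end{emp}

\section{Proofs of the Main Results}

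Write $\widehat h(\omega)=\int h(t)e^{-i\omega t}\,dt$. All the theorems rest on the following proposition.

\begin{pro}\label{cert}
Under Assumption \ref{A}, there are $T>0$ and an even, continuous, integrable function $h$ such that
\begin{description}
\item[(a)] $h\le K$, with equality exactly on $T\Z$;
\item[(b)] $\widehat h(\omega)>0$ for $|\omega|<2\pi/T$, and $\widehat h(\omega)=0$ otherwise.
\end{description}
\end{pro}

We prepare its proof with three lemmas. Zeros and poles are counted with multiplicity, except that a zero at the endpoint $0$ is counted once.

\begin{lem}\label{slit}
Let $V$ be a real rational function that is bounded at infinity and has $q$ poles, none in $(-\infty,0]$.
\begin{description}
\item[(a)] If $\zeta$ is a Pick function, then $V+\zeta$ vanishes identically or has at most $q+1$ zeros in $\Omega$.
\item[(b)] If $c>0$ and $0<\gamma\le2$, then $V+cx^\gamma$ has at most $q+2$ zeros in $\Omega$, and at most $q+1$ if $V(0)\le0$.
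\end{description}
\end{lem}

\begin{proof}
(a) First let
\begin{equation}\label{rat}
\zeta(x)=ax+b-\sum_{l=1}^M\frac{w_l}{x+s_l},\qquad a,w_l>0,\quad 0\le s_1<\dots<s_M.
\end{equation}
Then $V+\zeta$ has $q+M+1$ poles on the Riemann sphere, and hence that many zeros. It runs continuously from $-\infty$ to $+\infty$ on $(-\infty,-s_M)$ and on each interval $(-s_{l+1},-s_l)$. So at least $M$ zeros are negative, and at most $q+1$ lie in $\Omega$.

By Nevanlinna's representation \cite{Donoghue}, a general Pick function has the form
$$ax+b+\int_{[0,\infty)}\Bigl(\frac{s}{1+s^2}-\frac1{x+s}\Bigr)w(ds),$$
where $a\ge0$, $b$ is real, and $w$ is a positive measure with $\int(1+s^2)^{-1}w(ds)<\infty$. It is thus a locally uniform limit on $\Omega$ of functions (\ref{rat}). Hurwitz's theorem gives the claim.

(b) Suppose that $\gamma\notin\{1,2\}$ and $V(0)\ne0$. We apply the argument principle to a large disc slit along the negative axis. Along the upper semicircle, the argument of $V+cx^\gamma$ goes from $0$ to $\pi\gamma+o(1)$. On the upper edge of the slit, the imaginary part is $c|x|^\gamma\sin\pi\gamma\ne0$, so the argument stays between $\lfloor\gamma\rfloor\pi$ and $\lceil\gamma\rceil\pi$. At $x=0$ it therefore ends at $l\pi$ with $l\in\{0,1,2\}$, and $l=1$ if $V(0)<0$. By symmetry, the total increase around the boundary is $2l\pi$. Hence there are $q+l$ zeros. The remaining cases follow from Hurwitz's theorem, on replacing $\gamma$ by $\gamma-\epsilon$ and $V$ by $V-\epsilon$.
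\end{proof}

Put $F(x)=K(\sqrt x)$ for $x\ge0$. Call a real polynomial $P$ \emph{admissible} if $P>0$ and $P'<0$ on $(-\infty,0]$.

\begin{lem}\label{count}
Assume (A1), (A3), or (A2) with $\alpha\le6$. If $P$ is admissible of degree $d$, then $F-P$ has at most $d+2$ zeros in $[0,\infty)$.
\end{lem}

\begin{proof}
Under (A1), let $Q=-P'$ and $f(x)=-F'(x)=g(\sqrt x)/(2\sqrt x)$. Then $\zeta=-xf'/f=(1+\eta)/2$ is a Pick function, and
$$(Q/f)'=(xQ'+\zeta Q)/(xf).$$
This is not identically zero, because $f$ is integrable and $Q$ is not. If $Q$ has $q$ distinct complex zeros, then $V=xQ'/Q$ has $q$ simple poles, none in $(-\infty,0]$. By Lemma \ref{slit}(a), $xQ'+\zeta Q=Q\cdot(V+\zeta)$ has at most $(d-1-q)+(q+1)=d$ zeros in $\Omega$. By Rolle's theorem, $Q/f-1$ has at most $d+1$ positive zeros. So does $(F-P)'=Q-f$, and a second use of Rolle's theorem gives the claim.

Under (A2), $F=\exp(-cx^\beta)$ with $\beta=\alpha/2\in(1,3]$, and
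$$(P/F)'=(P'+c\beta x^{\beta-1}P)/F.$$
Apply Lemma \ref{slit}(b) with $\gamma=\beta-1$ and $V=P'/P$, for which $V(0)<0$. Counting as above, the numerator has at most $d+1$ zeros in $\Omega$. So $P/F-1$ has at most $d+2$ zeros in $[0,\infty)$.

Under (A3), the zeros of $F-P$ are those of $V+cx^{\alpha/2}$ with $V=1-1/P$. By Lemma \ref{slit}(b), at most $d+2$ of them are positive, and at most $d+1$ are positive if $0$ is a zero.
\end{proof}

Given nodes $0<y_1\le\dots\le y_n$, put $r_n=F$ and define, for $k=n,\dots,1$,
$$c_k=r_k(y_k),\qquad r_{k-1}(x)=\frac{r_k(x)-c_k}{1-x/y_k}.$$
Each $r_k$ is analytic on $(0,\infty)$, is continuous at $0$, and tends to $0$ at infinity. By downward induction,
\begin{equation}\label{newton}
F=P_k+\Pi_kr_k,\qquad\text{where}\quad\Pi_k(x)=\prod_{i=k+1}^n\Bigl(1-\frac x{y_i}\Bigr),\quad P_k=\sum_{i=k+1}^nc_i\Pi_i .
\end{equation}
Thus $P_k$ is the Hermite interpolant of $F$ at $y_{k+1},\dots,y_n$. The next lemma shows that the values $P_k(0)$ control all the signs.

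\begin{lem}\label{signs}
Under the hypothesis of Lemma \ref{count}, suppose that $P_k(0)\le1$ for all $k$. Then all $r_k$ are positive on $(0,\infty)$, so all $c_k$ are positive. Furthermore,
\begin{equation}\label{quasi}
r_0(x_2)\ge\min\{r_0(x_1),r_0(x_3)\}\qquad\text{for }0<x_1<x_2<x_3.
\end{equation}
\end{lem}

\begin{proof}
The functions $r_n$ and $r_{n-1}$ are positive because $F>0$ and $F'<0$. Let $k\le n-2$ and suppose that $c_{k+1},\dots,c_n>0$. Then $P_k$ is admissible of degree $n-k-1$, so $\Pi_kr_k$ has at most $n-k+1$ zeros in $[0,\infty)$. The factor $\Pi_k$ accounts for $n-k$ of them, which leaves at most one for $r_k$. Since $c_{k+1}>0$, the recursion shows that $r_k(x)>0$ for large $x$. A zero of $r_k$ in $(0,\infty)$ would be simple and unique, and would force $r_k(0)<0$. But $r_k(0)=1-P_k(0)\ge0$. This completes the induction.

For $\lambda>0$, the polynomial $P_0+\lambda\Pi_0$ is admissible of degree $n$, and $F-P_0-\lambda\Pi_0=\Pi_0(r_0-\lambda)$. So $r_0-\lambda$ has at most two zeros. If (\ref{quasi}) failed, a suitable $\lambda>0$ would give zeros in each of $(x_1,x_2)$, $(x_2,x_3)$, and $(x_3,\infty)$.
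\end{proof}

We also need the products
$$\varphi_k(t)=\prod_{i>k}\Bigl(1-\frac{t^2}{\lceil i/2\rceil^2}\Bigr),\qquad k\ge0.$$
Here $\varphi_0(t)=\sin^2(\pi t)/(\pi t)^2$ and $\varphi_2(1)=1/4$. Each $\varphi_k$ is nonnegative on $\Z$, and $\varphi_k(t)\to1$ as $k\to\infty$. We have $\varphi_k=b_lb_{l'}$ with $l=\lfloor k/2\rfloor$ and $l'=\lceil k/2\rceil$, where
$$b_l(t)=\prod_{j>l}\Bigl(1-\frac{t^2}{j^2}\Bigr)=\frac{(l!)^2}{\Gamma(l+1+t)\Gamma(l+1-t)}.$$
By Cauchy's beta integral, $b_l$ is the characteristic function of the probability density $q_l\propto\cos^{2l}(\omega/2)$ on $[-\pi,\pi]$. Hence $\widehat\varphi_k=2\pi\,q_l*q_{l'}$ is positive on $(-2\pi,2\pi)$ and zero elsewhere. Also $q_{l+1}\le2q_l$, and $0\le b_l\le b_{l+1}$ on $\Z$. The Cauchy--Schwarz inequality and Parseval's identities now give
\begin{equation}\label{L1}
\|\varphi_k\|_1\le2\|b_l\|_2^2=2\sum_{j\in\Z}b_l(j)^2\le2\sum_{j\in\Z}\varphi_k(j).
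\end{equation}

\begin{proof}[{\bf Proof of Proposition \ref{cert}, except for (A2) with $\alpha>6$}]
\emph{Step 1: a period for each degree.} Let $n$ be even and take $y_i=T^2\lceil i/2\rceil^2$. By scaling, each $P_k(0)$ is a linear combination of the numbers $K(jT)$ and $jTg(jT)$, $1\le j\le n/2$, with coefficients independent of $T$. So it is continuous in $T$ and tends to $0$ as $T\to\infty$. Define
$$T_n=\inf\bigl\{T_0>0:\ \max\nolimits_kP_k(0)<1\text{ for all }T\ge T_0\bigr\}.$$
Lemma \ref{signs} applies to every positive $T\ge T_n$. For such $T$ we get $c_k>0$ and $\sum_kc_k=P_0(0)=\max_kP_k(0)\le1$, with equality if $T=T_n>0$. Since $\Pi_0$ is a square, (\ref{newton}) gives
\begin{equation}\label{minor}
p_n(t):=P_0(T^2t^2)\le K(Tt),
\end{equation}
with equal values and derivatives at $t=1,\dots,n/2$. Note also that $\varphi_np_n=\sum_{k=1}^nc_k\varphi_k$.

\emph{Step 2: the periods $T_n$ are bounded.} Let $T=T_n>0$. We have $\Pi_1(T^2)=0$ and $\Pi_k(T^2)\ge\varphi_2(1)=1/4$ for $k\ge2$, so $K(T)\ge\frac14\sum_{k\ge2}c_k$. Each $\Pi_k$ with $k\ge1$ is nonincreasing on $[0,T^2]$, so
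$$Tg(T)=-p_n'(1)\ge2c_1\Pi_2(T^2)\ge c_1/2.$$
Hence $1\le4K(T_n)+2T_ng(T_n)$, which bounds $T_n$.

\emph{Step 3: passing to the limit.} Suppose that, along a subsequence, positive periods $T_n'\ge T_n$ converge to some $T\in(0,\infty)$. Along a further subsequence, each coefficient $c_k$ converges to some $\bar c_k\ge0$, and their total converges to $\bar c_\infty+\sum_k\bar c_k\le1$ with $\bar c_\infty\ge0$. Since $\varphi_k(t)\to1$, the polynomials $p_n$ converge pointwise to
$$H(t)=\bar c_\infty+\sum_{k\ge1}\bar c_k\varphi_k(t).$$
By (\ref{minor}), $H(t)\le K(Tt)$, with equality at the positive integers. There $\bar c_\infty\le H(j)=K(jT)\to0$, so $\bar c_\infty=0$.

The function $H$ is the cosine transform of a positive measure on $[-2\pi,2\pi]$ with mass at most $1$. It is therefore entire, and the inequality $1-\cos2\theta\le4(1-\cos\theta)$ gives
\begin{equation}\label{double}
1-H(2t)\le4\,(1-H(t)).
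\end{equation}

\emph{Step 4: the periods $T_n$ stay away from zero.} If $\liminf T_n=0$, Step 3 applies with $T_n'=T$ for every $T>0$. Then (\ref{double}) at $t=1$ gives $B(2T)\le4B(T)$ for all $T$. It follows that $B(2^{-l})\ge4^{-l}B(1)$ for all $l$, contrary to $B(t)=o(t^2)$.

We may therefore use Step 3 with $T_n'=T_n\to T\in(0,\infty)$. This time $H(0)=1$. By (\ref{L1}),
$$\sum_k\bar c_k\|\varphi_k\|_1\le2\sum_{j\in\Z}K(jT)<\infty.$$
So $h(t)=H(t/T)$ is integrable and satisfies (b), and $h\le K$ with equality on $T\Z$.

\emph{Step 5: strictness.} At noninteger $t>0$, the nonnegative function $(K(Tt)-H(t))/\varphi_0(t)$ is the limit of $r_0(T_n^2t^2)$, so it inherits (\ref{quasi}). If it vanished at one such point, it would vanish at all such points on one side of it. By analyticity, $K(Tt)=H(t)$ would hold for all $t>0$. Then (\ref{double}) would again give $B(2t)\le4B(t)$ for all $t$, which is impossible.
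\end{proof}

For the remaining Weibull laws the tail is so light that we can check the interpolant directly.

\begin{proof}[{\bf Proof of Proposition \ref{cert} for (A2) with $\alpha>6$}]
By a change of time unit, it is enough to obtain $T=1$ for $K(t)=\exp(-X|t|^\alpha)$ with some $X>0$. For $j\ge1$, put
$$X_j=Xj^\alpha,\qquad u_j=2(\alpha X_j-3)e^{-X_j},\qquad v_j=4e^{-X_j}.$$
The sum $\sum_j(u_j+v_j)$ exceeds $34e^{-3}>1$ at $X=3$ and tends to $0$ as $X\to\infty$. Choose $X>3$ so that it equals $1$. Define
$$h=\sum_{j\ge1}h_j,\qquad h_j(t)=\varphi_0(t)\Bigl[\frac{u_j}{1-t^2/j^2}+\frac{v_j}{(1-t^2/j^2)^2}\Bigr].$$
Then $h_j(0)=u_j+v_j$, $h_j(j)=K(j)$, and $h_j'(j)=K'(j)$, and $h_j$ vanishes to second order at the other positive integers. So $h=K$ on $\Z$.

By partial fractions, $\widehat h_j$ vanishes outside $(-2\pi,2\pi)$. Inside, with $\theta=j(2\pi-|\omega|)$,
$$\widehat h_j(\omega)=u_j\,\frac{\theta-\sin\theta}{2\pi j}+v_j\,\frac{\theta(2+\cos\theta)-3\sin\theta}{4\pi j}.$$
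This is positive, since $\theta-3\sin\theta/(2+\cos\theta)$ has derivative $(1-\cos\theta)^2/(2+\cos\theta)^2$. The function $\varphi_0(t)(1-t^2/j^2)^{-2}$ has integral $3/2$, so $\|h_j\|_1\le\frac32(u_j+v_j)$ by the Cauchy--Schwarz inequality. Thus $h$ is integrable and (b) holds.

It remains to show that $h(t)<K(t)$ for noninteger $t>0$. Put $\Theta=\sum_{j\ge2}j^4(u_j+v_j)$. For $j\ge2$ we have $X_j\ge\max\{192,j^4,\alpha\}$ and $X_{j+1}\ge X_j+1$. Also $K(3/2)\ge e^{-0.18X_2}$. Therefore
$$\Theta\le2\sum_{j\ge2}X_j^3e^{-X_j}\le e^{-X_2/2}\le10^{-20}K(3/2).$$
As $u_1/v_1>15/2$ and $1-\Theta\le u_1+v_1\le1$, we get $u_1>0.88$ and $v_1<0.12$. Write $x=t^2$, $\beta=\alpha/2>3$, and $x_0=(2/X)^{1/\beta}<1$.

\emph{Case 1: $x\ge9/4$.} Here $h_1\le-0.7\varphi_0/x$. Let $J\ge2$ be an integer nearest to $t$. For $j\ge2$ with $j\ne J$, we have $|1-x/j^2|\ge t/(2j^2)$, and the $u_j$ term is negative unless $j>t$. Hence $h_j\le4j^4(u_j+v_j)\varphi_0/x$.

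Since $\widehat h_J\ge0$ is supported in $[-2\pi,2\pi]$, we have $|h_J''|\le4\pi^2(u_J+v_J)$. Moreover, $K$ is convex on $[1,\infty)$, $4(t-J)^2\le\sin^2\pi t$, and $t\le5J/4$. Taylor's formula at $J$ gives
$$h_J(t)\le K(t)+2\pi^2(u_J+v_J)(t-J)^2\le K(t)+120J^4(u_J+v_J)\varphi_0/x .$$
Adding these bounds, $h\le K-(0.7-120\Theta)\varphi_0/x<K$.

\emph{Case 2: $x_0\le x\le9/4$.} Let $\Phi(x)=\prod_{j\ge2}(1-x/j^2)^2$. On $[0,9/4]$ we have $0<\Phi\le1$ and
\begin{equation}\label{head}
h/\Phi=v_1+u_1(1-x)+(1-x)^2\chi(x),
\end{equation}
where $\chi$ is the sum over $j\ge2$ of the brackets defining $h_j$, so that $0\le\chi\le\Theta$.

Put $z=\beta Xx^{\beta-1}$ and $s=\sum_{j\ge2}2/(j^2-x)$. Since $x\ge x_0$, we have $z\ge2\beta/x$. For $x\le1$ this gives $z\ge6$, while $s\le3/2$. For $x\ge1$ we have $z\ge9$ and $s\le92/45$. In both ranges $s\le z/4$. Differentiating in $x$,
$$\frac{(F/\Phi)''}{F/\Phi}\ge(z-s)^2-\frac{(\beta-1)z}{x}\ge\Bigl(\frac9{16}-\frac12\Bigr)z^2>2.$$
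So $(F/\Phi)''>2K(3/2)$. Because $h$ and $K$ are tangent at $t=1$, the tangent to $F/\Phi$ at $x=1$ is $v_1+u_1(1-x)$. Hence
$$(K-h)/\Phi\ge\bigl(K(3/2)-\Theta\bigr)(1-x)^2>0.$$

\emph{Case 3: $0<x<x_0$.} Since $1-x\le(1-x/4)^2$, (\ref{head}) gives
$$0<h/\Phi\le1-(1-v_1)x\le1-0.88x.$$
Also $-\log\Phi\ge2(\pi^2/6-1)x\ge1.28x$. Thus
$$-\log h\ge\ell(x):=2.16x+0.38x^2+0.22x^3 .$$

We claim that $x_0>0.8$. From $u_1+v_1\ge1-\Theta$ and $\Theta\le e^{-X}$, we get $e^X/X\le4\beta$. For $\bar X=2(5/4)^\beta$, the ratio $e^{\bar X}/\bar X$ exceeds $12$ at $\beta=3$. For $\beta\ge3$ its logarithmic derivative is $(\bar X-1)\log(5/4)>1/\beta$. So $e^{\bar X}/\bar X>4\beta$ and $X<\bar X$, which proves the claim.

Finally, $\ell(0.8)>2$, $\ell$ is increasing, and $\ell(x)/x^3$ is decreasing. Therefore
$$\ell(x)>2\min\{1,(x/0.8)^3\}\ge2(x/x_0)^\beta=-\log K(t),$$
and $h(t)<K(t)$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{energy}}]
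Take $T$ and $h$ from Proposition \ref{cert}. For every integer $l\ge1$,
\begin{equation}\label{poisson}
lT\sum_{j\in\Z}K(jlT)e^{-ij\theta}=\sum_{k\in\Z}\widehat h\Bigl(\frac{\theta+2\pi k}{lT}\Bigr),
\end{equation}
because both sides are continuous in $\theta$ and have the same Fourier coefficients. At $\theta=0$ this gives $e(T)=\widehat h(0)$, and $e(lT)>\widehat h(0)$ for $l\ge2$.

The form $\langle\sigma,\sigma'\rangle=\iint h(s-t)\,\sigma(ds)\,\sigma'(dt)$ is positive semidefinite. Let $\sigma'$ be Lebesgue measure on $[-\sqrt L,L+\sqrt L]$. Since $h$ is integrable, uniformly over positive measures $\sigma$ on $[0,L]$,
$$\langle\sigma,\sigma'\rangle=(\widehat h(0)+o(1))\,\sigma([0,L]),\qquad\langle\sigma',\sigma'\rangle=(\widehat h(0)+o(1))L.$$
The Cauchy--Schwarz inequality yields
\begin{equation}\label{lp}
\iint h(s-t)\,\sigma(ds)\,\sigma(dt)\ge(1-\varepsilon_L)\,\widehat h(0)\,\sigma([0,L])^2/L .
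\end{equation}

Apply (\ref{lp}) to the counting measure of $T'\Z\cap[0,L]$, add the contribution of $K-h\ge0$ from neighboring points, and let $L\to\infty$. This gives
$$e(T')\ge\widehat h(0)+2T'\bigl(K(T')-h(T')\bigr),$$
which exceeds $\widehat h(0)$ when $T'\notin T\Z$. Hence $T^*=T$ is the unique minimizer and $\kappa=\widehat h(0)$. The inequality of the theorem follows from (\ref{lp}) and $K\ge h$. Finally, $\kappa=\int h<\int K=2/\mu$ and $\kappa>T\sum_{j\ge0}K(jT)\ge1/\mu$.
\end{proof}

In the remaining proofs, $T=T^*$ and $D$ denotes constants that depend only on $B$. Let $g^*(t)=\sup\{g(s):s>\max(t,0)\}$. Since $g$ is bounded and unimodal, $\sum_{j\ge-1}g^*(ja)<\infty$ for each $a>0$.

\begin{proof}[{\bf Proof of Theorem \ref{obs}}]
(a) Decisions may depend on past sojourn times, so we must compare the actual crowd with the pair energy. Fix $L$ and set $a_i=0$ for $\tau_i>L$. Put
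$$A=\sum_ia_i,\qquad\mathcal E=\sum_{i,j}a_ia_jK(\tau_i-\tau_j),\qquad\delta=1/\lceil\nu^{1/3}\rceil.$$
Let $Y_k$ and $Z_l$ count the admissions in $((k-1)\delta,k\delta]$ and $(l-1,l]$, respectively. Then
\begin{equation}\label{cells}
\sum_kY_k^2\le\sum_lZ_l^2\le\mathcal E/K(1).
\end{equation}
For each $k$, the sums
$$\sum_{j\le i}a_j\mathbf 1_{\{\tau_j\le k\delta\}}\bigl(\mathbf 1_{\{\tau_j+\xi_j>k\delta\}}-K(k\delta-\tau_j)\bigr)$$
form an $(\mathcal F_i)$-martingale. Let $M_k$ be the supremum of its absolute value. By Doob's inequality,
\begin{equation}\label{doob}
\sum_k\E M_k^2\le4\,\E\sum_ja_j\sum_{k\delta\ge\tau_j}K(k\delta-\tau_j)\le4\Bigl(1+\frac1{\mu\delta}\Bigr)\E A .
\end{equation}

If $\tau_i\in((k-1)\delta,k\delta]$, we count only the earlier customers who stay beyond $k\delta$ and obtain
$$N_i\ge\sum_{j<i}a_jK(k\delta-\tau_j)-M_k\ge\sum_{j<i}a_j\bigl[K(\tau_i-\tau_j)-\delta g^*(\tau_i-\tau_j)\bigr]-M_k .$$
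Multiply by $a_i$ and sum over $i$. The main term is $(\mathcal E-A)/2$. The error terms satisfy
$$\sum_{j<i}a_ia_jg^*(\tau_i-\tau_j)\le\sum_{l'\le l}Z_lZ_{l'}\,g^*(l-l'-1)\le D\sum_lZ_l^2$$
and $\sum_kY_kM_k\le\delta\sum_kY_k^2+\sum_kM_k^2/(4\delta)$. By (\ref{cells}) and (\ref{doob}),
$$\E\sum_ia_iN_i\ge\bigl(\tfrac12-D\delta\bigr)\E\mathcal E-D\delta^{-2}\,\E A .$$
Put $\lambda=\E A/(\nu L)$ and $w=\E\mathcal E/(\nu^2L)$. Using $\delta^{-3}\le8\nu$, Theorem \ref{energy}, and Jensen's inequality, we arrive at
\begin{equation}\label{key}
\frac{W_L(\pi)}{C\nu^2}\le(1+D\delta)\lambda-\bigl(\tfrac12-D\delta\bigr)w,\qquad w\ge(1-\varepsilon_L)\kappa\lambda^2 .
\end{equation}
For large $\nu$ we have $D\delta<1/4$. Maximizing over $\lambda$ and letting $L\to\infty$ proves (a).

(b) Let $m=\lceil\nu T/\kappa\rceil$. The time from the start of a period to the $m$th subsequent arrival has mean $m/\Lambda$. By Markov's inequality, the expected number admitted in a period is at least $m(1-m/(\Lambda T))$.

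Let $\Delta_k\le T$ be the time from the start of period $k$ to its last admission, or $0$ if there is none. Then $\E\Delta_k\le m/\Lambda$. Entries in periods $k-j$ and $k$ are at least $jT-\Delta_{k-j}$ apart, and the decisions are independent of the sojourn times. So the expected sum of $a_iN_i$ over one period is at most
$$\frac{m^2}2+m^2\sum_{j\ge1}\Bigl[K(jT)+\frac m\Lambda\,g^*((j-1)T)\Bigr]\le\frac{\kappa m^2}{2T}+\frac{Dm^3}\Lambda .$$
Therefore
$$\frac{W(\pi^*)}C\ge\frac{\nu^2}{2\kappa}-\frac{\kappa}{2T^2}\Bigl(m-\frac{\nu T}\kappa\Bigr)^2-\frac{D\nu^3}\Lambda,$$
which gives (b).

(c) Under threshold $n$, the stationary occupancy has Erlang's distribution $p_j\propto\rho^j/j!$, $0\le j\le n$. Hence
$$S^r(n)=\Lambda\sum_{j<n}p_j(R-Cj)=\mu\sum_{j\le n}jp_j\bigl(R-C(j-1)\bigr)\le\frac{\mu(R+C)^2}{4C}.$$
The single fee $R-C(n-1)$ yields the revenue $S^r_m(n)=\mu(R-C(n-1))\sum_jjp_j\le S^r(n)$. Since $p_{j-1}/p_j\le n/\rho$, we have $p_n\ge1-n/\rho$. The choice $n=\lceil\nu/2\rceil$ thus gives $S^r_m(n)\ge(1-n/\rho)\mu R^2/(4C)$. Also $S(\widetilde q)=\max_{0\le q\le1}q\Lambda(R-C\rho q)$ equals $\mu R^2/(4C)$ once $\rho\ge\nu/2$. In the stated limit, therefore,
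\begin{equation}\label{bench}
S^r(n_s)\sim S^r_m(n_m)\sim S(\widetilde q)=\frac{\mu R^2}{4C}.
\end{equation}
Together with (a), (b), and Theorem \ref{energy}, this proves (c).
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{rigid}}]
We keep the notation of part (a) above. The hypothesis and (\ref{key}) force $\lambda\to1/\kappa$ and $w\to1/\kappa$. Let $\gamma$ be the positive even measure for which $\int\psi\,d\gamma$ is the left side in the theorem. Then $\int K\,d\gamma=w$. As $K$ is positive and continuous, these measures are vaguely relatively compact.

By (\ref{lp}), $\int h\,d\gamma\ge(1-\varepsilon_L)\kappa\lambda^2$, so $\int(K-h)\,d\gamma\to0$. By Proposition \ref{cert}(a), every vague limit is supported on $T\Z$. Let $\gamma_j$ be its mass at $jT$. Lower semicontinuity gives $\sum_j\gamma_jK(jT)\le1/\kappa$, that is,
\begin{equation}\label{excess}
\sum_{j\in\Z}d_jK(jT)\le0,\qquad\text{where }d_j=\gamma_j-T/\kappa^2 .
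\end{equation}

Let $\phi=\sum_jz_j\mathbf 1_{[jT,(j+1)T)}$ with finitely many real $z_j$. By the Cauchy--Schwarz inequality,
$$\int\Bigl(\sum_ia_i\phi(t-\tau_i)\Bigr)^2dt\ge\frac{A^2T^2(\sum_jz_j)^2}{L+O(1)}.$$
Take expectations and divide by $\nu^2L$. The autocorrelation of $\phi$ is continuous with compact support, so in the limit $\sum_{j,l}z_jz_ld_{j-l}\ge0$. By Herglotz's theorem, $d_j=\int e^{-ij\theta}\,\Gamma(d\theta)$ for a finite positive measure $\Gamma$ on the circle.

Now (\ref{excess}) says that the $\Gamma$-integral of $\sum_jK(jT)e^{-ij\theta}$ is nonpositive. This function is strictly positive by (\ref{poisson}) and Proposition \ref{cert}(b). Hence $\Gamma=0$ and $\gamma_j=T/\kappa^2$ for all $j$. Every vague limit is therefore the stated one.
\end{proof}

\section{Conclusions and Extensions}

For linear entry costs and the sojourn laws of Assumption \ref{A}, a large infinite-server system with heavy demand is best run, to first order, by a clock. Timed entry achieves the optimal welfare and revenue, and it beats every threshold by a factor computed from a minimization in one variable. The results have three limitations, each of which suggests a further problem.

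\begin{itemize}
\item[1.] The cost is linear and is assessed on entry. The quadratic cost in \cite{SuLi} creates three-body interactions, which our proof does not cover. A cost averaged over the whole visit, or a hard capacity, would penalize the peaks that batches create.
\item[2.] When $\Lambda/\nu$ stays bounded and there are no bookings, batches take time to fill. Theorem \ref{obs}(a) still holds, but we do not know whether a periodically opened gate is then optimal.
\item[3.] Assumption \ref{A} is sufficient, and we do not claim that it is necessary. It would be useful to characterize the sojourn distributions for which Theorem \ref{energy} holds.
\end{itemize}

\end{document}
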